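# The Mean Distance Between Toeplitz and Circulant Eigenvalues: A Sharp log log n Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the ordered eigenvalues of the $n$-by-$n$ Toeplitz matrix generated by a real, continuous, $2\pi$-periodic function $f$ with those of T. Chan's circulant preconditioner. For each fixed $1\le p<\infty$, the $p$-th power mean of the differences is at most $c_p\,\omega(f;\log\log n/n)$, where $\omega$ is the modulus of continuity. The factor $\log\log n$ cannot be reduced: over functions with Lipschitz constant one, the worst case has exact order $\log\log n/n$. In particular, the remainder in Szegő's trace theorem, for generating and test functions with Lipschitz constant one, has exact worst-case order $\log\log n$.

**Abbreviated Title.** Toeplitz and Circulant Eigenvalues

## 1 Introduction.

This paper concerns the accuracy with which the eigenvalues of a Hermitian Toeplitz matrix can be read off from a circulant. Let $A_n(f)$ be the Toeplitz matrix generated by a real continuous periodic function $f$. Let $C_n(f)$ be T. Chan's preconditioner [4], the circulant nearest to $A_n(f)$ in the Frobenius norm. With eigenvalues in increasing order, put
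$$d_p(A,B)=\Big(\frac1n\sum_{j=1}^n|\lambda_j(A)-\lambda_j(B)|^p\Big)^{1/p}.$$
R. Chan and Yeung [3] used Jackson's theorem to split $A_n(f)-C_n(f)$ into a part of rank at most $2M$ and a part whose norm is $O(\omega(f;1/M))$ for large $n$. Their result suggests looking for a Jackson theorem for the spectra themselves.

That the two spectra have the same limiting distribution is classical; see Grenander and Szegő [7] and Tyrtyshnikov [10]. Bogoya, Böttcher, Grudsky and Maximenko [2] and Zhu and Wakin [12] proved uniform convergence of the individual eigenvalues, and [12] gives the rate $O(1/n)$ for a fixed bandwidth. Precise expansions are known for smooth unimodal $f$; see Deift, Its and Krasovsky [5]. For general Lipschitz $f$, the Hoffman–Wielandt inequality gives $d_2=O(n^{-1/2})$. Bounding $d_p$ by the Schatten $p$-norm of $A_n-C_n$ cannot give a rate better than $n^{-1/p}$, because entries near the corners do not tend to zero unless $f$ is constant.

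The case $p=1$ is dual to estimating the remainder in Szegő's theorem for Lipschitz test functions. Widom [11] found the limit of this remainder for smooth test functions. Sobolev [9] estimated Widom's term when the test function has a Hölder continuous derivative or a single singular point.

Our main result is that, for every real continuous periodic $f$, every $1\le p<\infty$ and every $n\ge16$,
$$d_p\big(A_n(f),C_n(f)\big)\le c_p\,\omega\Big(f;\frac{\log\log n}{n}\Big).$$
One might expect $1/n$ here, as in Jackson's theorem, but that is false. For every large $n$ there is a function with Lipschitz constant one for which a fixed proportion of the eigenvalues differ by at least $c\log\log n/n$. We also show that Widom's two-term formula, suitably truncated, holds with bounded error for all Lipschitz generating and test functions, although its second term can be unbounded. Sharpness is proved for the Lipschitz class, and nothing is claimed for $p=\infty$.

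In §2 we collect preliminary facts. In §3 we compare $A_{2N}$ with $A_N$ and derive the two-term formula. The central estimate is in §4, and the main theorem follows in §5. Extremal examples are constructed in §6.

## 2 The Spectra of $C_n$ and $D_n$, and Widom's Formula.

Let $\mathcal C_{2\pi}$ be the space of real continuous $2\pi$-periodic functions. If $f\in\mathcal C_{2\pi}$ has Fourier coefficients $a_k$, then $A_n(f)=(a_{j-k})_{j,k=0}^{n-1}$. Throughout, $n\ge16$. Constants implied by $\lesssim$ and $O(\cdot)$ are absolute unless a subscript indicates otherwise.

Put $\theta_k=2\pi k/n$, and let $D_n(f)$ be the circulant with eigenvalues $f(\theta_k)$. The eigenvalues of $C_n(f)$ are the values at the $\theta_k$ of the Fejér mean $\sigma_nf=\sum_{|k|<n}(1-|k|/n)a_ke^{ik\theta}$; see [12]. All three matrices depend linearly on $f$ and have norm at most $\|f\|_\infty$. Hence a uniform change of $\varepsilon$ in $f$ moves each ordered eigenvalue by at most $\varepsilon$.

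Convolution with Jackson's positive kernel gives the following form of his theorem [13].

**Lemma 1** *Every 1-Lipschitz $f\in\mathcal C_{2\pi}$ is within uniform distance $O(1/n)$ of a real 1-Lipschitz trigonometric polynomial of degree at most $n/10$.*

We call such a polynomial *$n$-regular*. A test function $\varphi:\mathbb R\to\mathbb R$ is called *$n$-regular* if $\varphi\in C^2$, $|\varphi'|\le1$ and $|\varphi''|\le n$. Convolving a 1-Lipschitz $\varphi$ with the triangular probability density on $[-2/n,2/n]$ makes it $n$-regular and changes it by at most $2/n$.

**Lemma 2** *If $f\in\mathcal C_{2\pi}$ is 1-Lipschitz and $1\le p<\infty$, then $d_p(C_n(f),D_n(f))\lesssim_p1/n$.*

**Proof:** We may assume $p>1$. The function $f-\sigma_nf$ is obtained from $f'$ by the multiplier $-i\operatorname{sgn}(k)\min(1/n,1/|k|)$, whose supremum and total variation are $O(1/n)$. By M. Riesz's theorem on partial sums [13], $\|f-\sigma_nf\|_p\lesssim_p1/n$. Since $f-\sigma_nf$ is 2-Lipschitz, its $p$-th power mean over the $\theta_k$ obeys the same bound. Sorting two real lists does not increase their $\ell^p$ distance. □

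The remainder in Szegő's theorem is
$$R_n(f,\varphi)=\frac n{2\pi}\int_0^{2\pi}\varphi(f(x))\,dx-\operatorname{tr}\varphi(A_n(f)).$$
Writing $w=t(1-t)$, define
$$U_\varphi(a,b)=\int_0^1\big[(1-t)\varphi(a)+t\varphi(b)-\varphi((1-t)a+tb)\big]\frac{dt}{w},$$
$$G_{f,\varphi}(h)=\int_0^{2\pi}U_\varphi(f(x),f(x+h))\,dx,\qquad W(f,\varphi)=\frac1{2\pi^2}\int_0^\infty G_{f,\varphi}(h)\frac{dh}{h^2}.$$
We need four elementary facts. First,
$$|U_\varphi(a,b)|\le2\|\varphi'\|_\infty|a-b|,\qquad |U_\varphi(a,b)|\le\tfrac12\|\varphi''\|_\infty|a-b|^2.\tag{1}$$
Second, integration by parts gives
$$U_\varphi(a,b)=\int_a^b\varphi'(\lambda)\log\frac{\lambda-a}{b-\lambda}\,d\lambda.\tag{2}$$
Third, if $\varphi,\psi$ are 1-Lipschitz and $\|\varphi-\psi\|_\infty$, $|a-a'|$, $|b-b'|$ are at most $\varepsilon$, then
$$|U_\varphi(a,b)-U_\psi(a',b')|\le4\pi\sqrt{\varepsilon(|a-b|+\varepsilon)}.\tag{3}$$
Indeed, the two brackets differ by at most $4\varepsilon$ and also by at most $4w(|a-b|+\varepsilon)$, and we take the geometric mean. Fourth, by periodicity,
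$$G_{f,\varphi}(h)=\int_0^{2\pi}\Lambda(x,h)\,dx,\quad \Lambda(x,h)=\int_0^1\big[\varphi(f(x+th))-\varphi\big((1-t)f(x)+tf(x+h)\big)\big]\frac{dt}w.\tag{4}$$
Here $\Lambda=0$ if $f$ is affine on $[x,x+h]$, and $|\Lambda|\le2h$ if $f$ and $\varphi$ are 1-Lipschitz.

The next lemma is the Toeplitz form of Widom's formula [11]. We include a derivation to fix the constant.

**Lemma 3** *If $f$ is a real trigonometric polynomial and $\varphi\in C^2$, then $R_N(f,\varphi)\to W(f,\varphi)$ as $N\to\infty$.*

**Proof:** Let $\varphi(\lambda)=-\log(1+z\lambda)$ with $z$ real and small. The strong Szegő theorem [7] says that $R_N\to\sum_{k\ge1}k|b_k|^2$, where $b_k$ are the Fourier coefficients of $\log(1+zf)$. In this case $U_\varphi(a,b)=\frac12(\varphi(a)-\varphi(b))^2$, so Parseval's identity gives the same value for $W$.

The second derivatives of these test functions span a dense subspace of the continuous functions on the range of $f$, as one sees by expanding in $z$. Both $R_N$ and $W$ vanish on affine functions and, by Jensen's inequality, are nonnegative on convex functions. Each is therefore bounded in modulus by $\frac12\|\varphi''\|_\infty$ times its value at $\lambda^2$. That value is at most $\sum|k||a_k|^2$, and the lemma follows by density. □

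## 3 The Spectra of $A_N$ and $A_{2N}$.

Doubling the order of a Toeplitz matrix amounts, up to a small error, to adjoining a skew-circulant. The slowly turning rotation in the proof is an instance of Berg's technique [1].

**Lemma 4** *Let $f$ and $\varphi$ be $n$-regular, and let $N\ge n$. There is a Hermitian matrix $S_N$ with eigenvalues $f((2k+1)\pi/N)$, $0\le k<N$, such that*
$$\max_j|\lambda_j(A_{2N})-\lambda_j(A_N\oplus S_N)|\le c_1/N,\tag{5}$$
$$|\operatorname{tr}\varphi(A_{2N})-\operatorname{tr}\varphi(A_N\oplus S_N)|\lesssim n/N,\tag{6}$$
*where $c_1\ge\pi$ is an absolute constant.*

**Proof:** Write $A=A_N$ and $A_{2N}=\begin{pmatrix}A&H\\H^*&A\end{pmatrix}$. The entry $H_{jk}=a_{j-k-N}$ vanishes unless $j\ge9N/10$ and $k\le N/10$. The skew-circulant $S_N=A-H-H^*$ has the stated eigenvalues.

Fix a smooth real function $\gamma$ that equals $0$ on $[0,1/3]$ and $\pi/2$ on $[2/3,1]$. Put $\gamma_j=\gamma(j/N)$ and
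$$X=\operatorname{diag}(\cos\gamma_j),\qquad Y=\operatorname{diag}(\sin\gamma_j),\qquad Q=\begin{pmatrix}X&Y\\-Y&X\end{pmatrix}.$$
Then $Q$ is orthogonal, $YH=HX=H$ and $XH=HY=0$. Consequently
$$QA_{2N}Q^*=B+P,\qquad B=A\oplus S_N,\qquad P=Q(A\oplus A)Q^*-A\oplus A.$$

Conjugation by $\operatorname{diag}(e^{ijt})$ turns $A$ into $A_N(f(\cdot+t))$. The commutator of this diagonal matrix with $A$ therefore has norm at most $|t|$. Extend $\cos\gamma$ and $\sin\gamma$ from $[0,1]$ to smooth compactly supported functions and write them as Fourier integrals. This gives
$$\|P\|\le\|XA-AX\|+\|YA-AY\|\lesssim1/N,$$
which proves (5).

Let $(\lambda_i,x_i)$ and $(\mu_j,y_j)$ be orthonormal eigensystems of $B+P$ and $B$. Then
$$\operatorname{tr}[\varphi(B+P)-\varphi(B)-\varphi'(B)P]=\sum_{i,j}|x_i^*y_j|^2\big[\varphi(\lambda_i)-\varphi(\mu_j)-\varphi'(\mu_j)(\lambda_i-\mu_j)\big].$$
The modulus of this sum is at most $\frac n2\|P\|_F^2\lesssim n/N$. Since $B$ is block diagonal, only the diagonal blocks of $P$ contribute to $\operatorname{tr}\varphi'(B)P$. Both blocks equal $Z=\big(a_{j-k}(\cos(\gamma_j-\gamma_k)-1)\big)$, and
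$$\|Z\|_F^2\lesssim N^{-3}\sum k^4|a_k|^2\le n^2N^{-3}.$$
Thus $|\operatorname{tr}\varphi'(B)P|\le2\sqrt N\|Z\|_F\lesssim n/N$, which proves (6). □

**Corollary 1** *If $f$ and $\varphi$ are $n$-regular and $N\ge n$, then $|R_N(f,\varphi)-W(f,\varphi)|\lesssim n/N$.*

**Proof:** We have
$$R_{2N}-R_N=\Big[\frac N{2\pi}\int_0^{2\pi}\varphi(f)\,dx-\operatorname{tr}\varphi(S_N)\Big]-\big[\operatorname{tr}\varphi(A_{2N})-\operatorname{tr}\varphi(A_N\oplus S_N)\big].\tag{7}$$
Bernstein's inequality gives $|(\varphi\circ f)''|\le2n$, so the first bracket is $O(n/N)$ by the midpoint rule. The second is $O(n/N)$ by (6). Sum over $N,2N,4N,\dots$ and use Lemma 3. □

**Theorem 1** *If $f\in\mathcal C_{2\pi}$ and $\varphi$ are 1-Lipschitz, then*
$$R_n(f,\varphi)=\frac1{2\pi^2}\int_{1/n}^1G_{f,\varphi}(h)\frac{dh}{h^2}+O(1).$$

**Proof:** Replace $f$ and $\varphi$ by $n$-regular functions within distance $O(1/n)$. The left side changes by $O(1)$. By (3), $G(h)$ changes by $O(\sqrt{h/n})$ for $h\ge1/n$, so the integral also changes by $O(1)$. For the regular pair, (1) gives
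$$|G(h)|\lesssim\min(nh^2,1).\tag{8}$$
Hence the ranges $h<1/n$ and $h>1$ contribute $O(1)$ to $W$. Apply Corollary 1 with $N=n$. □

## 4 The Size of Widom's Term.

By (1), each dyadic range of $h$ contributes $O(1)$ to the integral in Theorem 1. We show that $m$ consecutive ranges together contribute only $O(1+\log m)$. To treat $p>1$, we also need a gain when $\varphi'\circ f$ has small support.

In Lemmas 5 and 6, $g\in\mathcal C_{2\pi}$ is 1-Lipschitz, and its variation over a period is at most $2\pi\alpha$, where $0<\alpha\le1$. Given $x$ and $h>0$, let $\ell_t=(1-t)g(x)+tg(x+h)$, and let $I_t$ be the segment joining $\ell_t$ to $g(x+th)$. Define
$$\Gamma_{x,h}(\nu)=\int_0^1\mathbf 1_{I_t}(\nu)\frac{dt}w.$$
This function vanishes outside $g([x,x+h])$. By (4), every Lipschitz $\Theta$ satisfies
$$|G_{g,\Theta}(h)|\le\int_0^{2\pi}\!\!\int_{\mathbb R}|\Theta'|\,\Gamma_{x,h}\,d\nu\,dx.\tag{9}$$

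The first lemma is a square function estimate in the spirit of Dorronsoro [6]. Its proof is modelled on the convexity bound for the time that a martingale spends near zero.

**Lemma 5** *For $h_0>0$ and $m\ge1$,*
$$\int_{h_0}^{2^mh_0}\!\!\int_0^{2\pi}\!\!\int_{\mathbb R}\Gamma_{x,h}^2\,d\nu\,dx\,\frac{dh}{h^2}\lesssim\alpha\log\frac{2m}\alpha.$$

**Proof:** Let $s$, $s_-$, $s_+$ be the mean slopes of $g$ on $[x,x+h]$, $[x,x+th]$, $[x+th,x+h]$. Put $q=|s_+-s_-|$. Then $s=ts_-+(1-t)s_+$ and $|I_t|=whq$. With primes referring to a second parameter $t'$,
$$\int\Gamma_{x,h}^2\,d\nu=\int_0^1\!\!\int_0^1|I_t\cap I_{t'}|\frac{dt\,dt'}{ww'}.$$
At the cost of a factor two, we restrict to $q'\le q$. Then $|I_t\cap I_{t'}|\le hq\sqrt{ww'}$, and the intersection is empty unless
$$|s||t-t'|\le(w+w')q.$$

The integral of $(w')^{-1/2}$ over these $t'$ is at most $\pi$. If $0<q\le|s|/2$, we can do better. In that case $|w-w'|\le|t-t'|\le(w+w')/2$, so $w/3\le w'\le3w$ and $|t-t'|\le4wq/|s|$. The integral is then $O(q/|s|)$. Therefore, with $0/0=0$,
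$$\int\Gamma_{x,h}^2\,d\nu\lesssim h\int_0^1\frac{q^2}{|s|+q}\frac{dt}{\sqrt w}.\tag{10}$$

Let $\eta=\alpha/m$. Define $\Phi$ by $\Phi(0)=\Phi'(0)=0$ and $\Phi''(y)=1/(|y|+\eta)$. Between $s_-$ and $s_+$ we have $\Phi''\ge1/(|s|+q+\eta)$. Hence
$$\frac{q^2}{|s|+q}\le\eta+\frac{2q^2}{|s|+q+\eta}\le\eta+\frac4w\big[t\Phi(s_-)+(1-t)\Phi(s_+)-\Phi(s)\big].$$
Put $E(h)=\int_0^{2\pi}\Phi\big((g(x+h)-g(x))/h\big)\,dx$. Since $\Phi(y)\le|y|\log(1+1/\eta)$ on $[-1,1]$,
$$0\le E(h)\le E_*:=2\pi\alpha\log(1+1/\eta).$$
The integral in $x$ of the last bracket is $tE(th)+(1-t)E((1-t)h)-E(h)$. A change of variable gives
$$\int_{h_0}^{2^mh_0}\big(E(th)-E(h)\big)\frac{dh}h\le\int_{th_0}^{h_0}E(h)\frac{dh}h\le E_*\log\frac1t.$$
By (10), the triple integral is therefore at most a constant times
$$\eta m+E_*\int_0^1\Big(t\log\frac1t+(1-t)\log\frac1{1-t}\Big)\frac{dt}{w^{3/2}}.$$
The last integral converges. □

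Fix a shift $\xi\in\mathbb R$. For $k\in\mathbb Z$, the *cells of level $k$* are the intervals $\xi+2^{-k}[i,i+1]$, $i\in\mathbb Z$. A *crossing* of a cell $J$ is a component of $g^{-1}(\operatorname{int}J)$ on the circle whose two ends are mapped to different ends of $J$. Let $M_k(\nu)$ be the number of crossings of the level-$k$ cell containing $\nu$.

**Lemma 6** *We have $M_k\le M_{k+1}$ almost everywhere, and $\int M_k\,d\nu\le2\pi\alpha$. For bounded measurable $F\ge0$ and $r>0$,*
$$\int_0^{2\pi}\!\!\int_{g([x,x+r])}F\,d\nu\,dx\le r\int FM_k\,d\nu+2\pi\|F\|_\infty\min(r,2^{1-k}).\tag{11}$$

**Proof:** A closed arc whose image contains a cell contains a crossing of that cell. In particular, each crossing of $J$ contains a crossing of each half of $J$, so $M_k\le M_{k+1}$. The crossings at level $k$ are disjoint, and each carries variation at least $2^{-k}$. This bounds $\int M_k$.

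A given crossing lies in $[x,x+r]$ for a set of $x$ of measure at most $r$. Hence the cells contained in $g([x,x+r])$ contribute at most the first term of (11). The rest of that interval has length at most $\min(r,2^{1-k})$. □

We write $\langle u\rangle_I$ for the mean of $u$ over $I$, and $\langle u\rangle_{y,z}$ for its mean between $y$ and $z$.

**Lemma 7** *Let $L\ge1$. Let $\Delta$ be a step function on a bounded interval $J$, with $|\Delta|\le L$ and $\langle e^\Delta\rangle_J=1$. There is a function $F$ on $J$ such that*
$$\Delta^2\le F\le3L^2\ \text{ a.e.},\qquad\int_JF\lesssim L\int_J(-\Delta),$$
*and such that every interval $I\subset J$ satisfies*
$$0\le\log\langle e^\Delta\rangle_I-\langle\Delta\rangle_I\le\langle F\rangle_I.\tag{12}$$

**Proof:** Let $v=e^\Delta-1-\Delta\ge0$. Then $\int_Jv=\int_J(-\Delta)$ and $\Delta^2\lesssim Lv$. The middle expression in (12) lies between $0$ and $\min(\langle v\rangle_I,2L)$.

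Let $\mathcal O$ be the union of the open subintervals of $J$ on which the mean of $v$ exceeds $2L$. The one-dimensional covering lemma gives $2L|\mathcal O|\le2\int_Jv$. Also $v\le2L$ almost everywhere outside $\mathcal O$. Put $F_1=2L$ on $\mathcal O$ and $F_1=v$ elsewhere.

Let $I\subset J$ be an open interval. If $I\subset\mathcal O$, then $\langle F_1\rangle_I=2L$. Otherwise each component of $I\cap\mathcal O$ has an endpoint in $I\setminus\mathcal O$. The mean of $v$ on that component is at most $2L$, since otherwise a slight enlargement would put the endpoint in $\mathcal O$. In this case $\langle F_1\rangle_I\ge\langle v\rangle_I$. Thus $F=\Delta^2+F_1$ has the required properties. □

We now prove the central estimate. The idea is to treat $\varphi\circ f$, rather than $f$, as the generating function. This suppresses the oscillations of $f$ at levels where $\varphi$ is flat.

**Theorem 2** *Let $f\in\mathcal C_{2\pi}$ be 1-Lipschitz, and let $\varphi\in C^1$ satisfy $|\varphi'|\le1$. Suppose that $\{x\in[0,2\pi]:\varphi'(f(x))\ne0\}$ has measure at most $2\pi\alpha$, where $0<\alpha\le1$. Put $L=\log(2e/\alpha)$. Then, for all integers $k_0$ and $m\ge1$,*
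$$\Big|\int_{2^{-k_0-m}}^{2^{-k_0}}G_{f,\varphi}(h)\frac{dh}{h^2}\Big|\lesssim\alpha L^2(L+\log m).$$

**Proof:** *Step 1: change of generating function.* Up to a constant, $\varphi=2(\varphi_+-\varphi_-)$, where $\varphi_\pm'=\frac12(\alpha+\max(\pm\varphi',0))$. By linearity it suffices to treat $\varphi_\pm$. In place of the support hypothesis, we may thus assume that $\alpha/2\le\varphi'\le1$ and that the 1-Lipschitz function $g=\varphi\circ f$ has variation at most $2\pi\alpha$.

Put $u=(\varphi^{-1})'$, so that $1\le u\le e^L$. Write $y=g(x)$ and $z=g(x+h)$. Substitute $\nu=\varphi(\lambda)$ in (2), and use $\int_y^z\log\frac{\nu-y}{z-\nu}\,d\nu=0$. This gives
$$U_\varphi(f(x),f(x+h))=V_u(y,z):=\int_y^z\big(\log\langle u\rangle_{y,\nu}-\log\langle u\rangle_{\nu,z}\big)\,d\nu.$$

*Step 2: removal of distant scales.* Let $K$ be the least integer for which $\rho=2^{-K}$ satisfies $me^L\sqrt\rho\le\alpha$. Then $\log(2m/\alpha)\lesssim K\lesssim L+\log m$. Let $u_k$ be obtained by averaging $u$ over the cells of level $k$.

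Suppose that $2^{-k-1}<h\le2^{-k}$, where $k_0\le k<k_0+m$. Put $\varepsilon=2^{-k-K}\le2\rho h$. On an interval of length $r$, the logarithms of the means of $u$ and $u_{k+K}$ differ by at most
$$\min(L,2\varepsilon e^L/r)\le e^L\sqrt{2\varepsilon/r}.$$
Hence replacing $u$ by $u_{k+K}$ changes $V_u(y,z)$ by $O(e^L\sqrt\rho\,h)$.

Call $(x,h)$ *exceptional* if $y$ and $z$ do not lie in a common cell of level $k-K$. If the shift $\xi$ is chosen uniformly in $[0,2^{K-k_0}]$, this happens with probability at most $\rho$. We can therefore fix $\xi$ so that
$$\iint_{\text{exceptional}}dx\,\frac{dh}h\lesssim m\rho.\tag{13}$$

*Step 3: linearization.* Let $\Delta_k=\log(u_{k+K}/u_{k-K})$. Applying Lemma 7 on each cell of level $k-K$ gives a function $F_k$ on $\mathbb R$. Let $\Theta_k$ and $\Xi_k$ be primitives of $\Delta_k$ and $F_k$.

If $(x,h)$ is not exceptional, then $u_{k-K}$ is constant between $y$ and $z$, so $V_{u_{k+K}}(y,z)=V_{\exp\Delta_k}(y,z)$. The substitution $\nu=\ell_t$ shows that
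$$\int_y^z\big(\langle\Delta_k\rangle_{y,\nu}-\langle\Delta_k\rangle_{\nu,z}\big)\,d\nu=-U_{\Theta_k}(y,z).$$
Consequently (12) gives
$$|V_{u_{k+K}}(y,z)+U_{\Theta_k}(y,z)|\le\int_0^1\Big(\frac{|\Xi_k(\ell_t)-\Xi_k(y)|}t+\frac{|\Xi_k(z)-\Xi_k(\ell_t)|}{1-t}\Big)dt.\tag{14}$$
For exceptional pairs, the left side is at most $3Lh$.

Put $T_k=\int F_kM_{k+K}\,d\nu$. Replacing $\ell_t$ by $g(x+th)$ changes the right side of (14) by at most $\int F_k\Gamma_{x,h}\,d\nu$. After this replacement, apply (11) at level $k+K$, with $r=th$ and with $r=(1-t)h$. The integral of the right side over $x$ is then at most $2hT_k+O(L^2\sqrt\rho\,h)$.

We bound the integral of $U_{\Theta_k}$ by (9), and we note that $|\Delta_k|+F_k\lesssim L\sqrt{F_k}$. By (13) and the choice of $\rho$, all the errors involving $\rho$ total $O(\alpha)$ after integration against $dh/h^2$. The quantity in the theorem is therefore at most a constant times
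$$\alpha+\sum_kT_k+L\sum_k\int_{2^{-k-1}}^{2^{-k}}\!\int_0^{2\pi}\!\!\int_{g([x,x+h])}\sqrt{F_k}\,\Gamma_{x,h}\,d\nu\,dx\,\frac{dh}{h^2}.$$
By the Cauchy–Schwarz inequality, Lemma 5 and (11), this is at most a constant times
$$\alpha+\sum_kT_k+L(\alpha K)^{1/2}\Big(\alpha+\sum_kT_k\Big)^{1/2}.\tag{15}$$

*Step 4: telescoping.* Put
$$b_k=\int M_k\,d\nu\in[0,2\pi\alpha],\qquad b_k'=\int M_k\,(L-\log u_k)\,d\nu\in[0,2\pi\alpha L].$$
Write $M_{k+K}=(M_{k+K}-M_{k-K})+M_{k-K}$. The first part is nonnegative, and the second is constant on cells of level $k-K$. Lemma 7 gives
$$\begin{aligned}T_k&\lesssim L^2(b_{k+K}-b_{k-K})+L\int M_{k-K}(\log u_{k-K}-\log u_{k+K})\,d\nu\\&\le L^2(b_{k+K}-b_{k-K})+L(b'_{k+K}-b'_{k-K}).\end{aligned}$$
When we sum over $k$, at most $2K$ positive terms of each kind survive. Thus $\sum_kT_k\lesssim\alpha KL^2$, and (15) is $O(\alpha KL^2)$. □

## 5 The Distance Between the Spectra of $A_n(f)$ and $C_n(f)$.

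We first transfer Theorem 2 to matrices of order $n$ while keeping the factor $\alpha$.

**Lemma 8** *Let $f$ and $\varphi$ be $n$-regular, with $\varphi'=0$ outside a closed set $\Omega$. Suppose that each of $A_n(f)$ and $D_n(f)$ has at most $\alpha n$ eigenvalues within distance $3c_1/n$ of $\Omega$, where $0<\alpha\le1$. Then*
$$|\operatorname{tr}\varphi(A_n(f))-\operatorname{tr}\varphi(D_n(f))|\lesssim\alpha\log^3(2e/\alpha)\,\log\log n.$$

**Proof:** Put $L=\log(2e/\alpha)$. The set $\{x:\operatorname{dist}(f(x),\Omega)\le2c_1/n\}$ is covered by at most $\alpha n$ arcs of length $2\pi/n$ centred at points $\theta_k$. Thus the hypothesis of Theorem 2 holds. Moreover, this set contains at most $2\alpha N$ points of any equally spaced grid of $N\ge n$ points.

Compare the sum of $\varphi\circ f$ over such a grid with $\frac N{2\pi}\int\varphi(f)\,dx$. Only the grid points just counted contribute an error, and each contributes at most $\pi/N$. The total error is $O(\alpha)$. This applies both to $\operatorname{tr}\varphi(D_n)$ and to the first bracket in (7).

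Let $N_i=2^in$. Let $m_i$ be the number of eigenvalues of $A_{N_i}$ within distance $2c_1/N_i$ of $\Omega$. By (5), $m_{i+1}\le m_i+2\alpha N_i$, so $m_i\le2\alpha N_i$ by induction.

A pair of eigenvalues matched in (5) contributes to the second bracket of (7) only if the segment between them meets $\Omega$. For $N=N_i$ there are at most $4\alpha N_i$ such pairs, and each contributes at most $c_1/N_i$. Hence $|R_{N_{i+1}}-R_{N_i}|\lesssim\alpha$. Taking $\lceil\log_2(1/\alpha)\rceil$ steps and then applying Corollary 1, we obtain
$$|R_n-W|\lesssim\alpha L.$$

By (8), the ranges $h<\alpha/n$ and $h>1/\alpha$ contribute $O(\alpha)$ to $\int|G(h)|h^{-2}dh$. The remaining range is covered by $O(L+\log n)$ consecutive dyadic intervals. Theorem 2 now gives $|W|\lesssim\alpha L^2(L+\log\log n)$. □

**Theorem 3** *Let $1\le p<\infty$. There is a constant $c_p$ such that, for all $f\in\mathcal C_{2\pi}$ and $n\ge16$,*
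$$d_p(A_n(f),C_n(f))\le c_p\,\omega\Big(f;\frac{\log\log n}n\Big).$$
*The same bound holds with $D_n(f)$ in place of $C_n(f)$.*

**Proof:** Put $\delta=\log\log n/n$. The moving average of $f$ over intervals of length $\delta$ is within $\omega(f;\delta)$ of $f$, and its Lipschitz constant is at most $\omega(f;\delta)/\delta$. By homogeneity and Lemmas 1 and 2, it suffices to prove $d_p(A_n(f),D_n(f))\lesssim_p\delta$ for $n$-regular $f$.

Let $\lambda_j$ and $\mu_j$ be the ordered eigenvalues of $A_n(f)$ and $D_n(f)$. Let $\beta(t)$ be the proportion of indices with $\lambda_j-\mu_j>t\delta$. Take $t\ge4c_1$ with $\beta(5t)>0$, and put $\tau=t\delta$. Define
$$\Omega_0=\bigcup_{j:\ \lambda_j-\mu_j>5\tau}[\mu_j+2\tau,\ \lambda_j-2\tau].$$
Smooth a primitive of $\mathbf 1_{\Omega_0}$ as in §2. The result $\varphi$ is nondecreasing and $n$-regular, and $\varphi'$ vanishes outside the closed $2/n$-neighbourhood $\Omega$ of $\Omega_0$.

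Every point within $3c_1/n$ of $\Omega$ lies in some interval $(\mu_j+\tau,\lambda_j-\tau)$. If $\mu_i$ lies there, then $i>j$ and $\lambda_i\ge\lambda_j>\mu_i+\tau$. If $\lambda_i$ lies there, then $i<j$ and $\mu_i\le\mu_j<\lambda_i-\tau$. So Lemma 8 applies with $\alpha=\beta(t)$.

If $\lambda_i<\mu_i$, then $[\lambda_i,\mu_i]$ meets none of the intervals $(\mu_j,\lambda_j)$, since a common point would force both $i<j$ and $i>j$. Therefore every difference $\varphi(\lambda_i)-\varphi(\mu_i)$ is nonnegative. It is at least $\tau$ when $\lambda_i-\mu_i>5\tau$. Lemma 8 yields, for any $q>1$,
$$t\,\beta(5t)\lesssim\beta(t)\log^3\frac{2e}{\beta(t)}\lesssim_q\beta(t)^{1-1/q}.$$

The number $Y=\sup_{t>0}t^q\beta(t)$ is finite. Multiplying the last inequality by $5^qt^{q-1}$, and using $\beta\le1$ for arguments below $20c_1$, we get $Y\lesssim_q1+Y^{1-1/q}$. Thus $\beta(t)\lesssim_qt^{-q}$. The same argument for $-f$ treats the differences $\mu_j-\lambda_j$. Take $q=p+1$ and integrate the two tail bounds. □

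For 1-Lipschitz $f$ and $\varphi$, comparison with a Riemann sum and Lemma 2 give
$$|R_n(f,\varphi)|\le n\,d_1(A_n(f),C_n(f))+O(1).\tag{16}$$
By homogeneity we obtain the following form of Szegő's theorem.

**Corollary 2** *If $f\in\mathcal C_{2\pi}$ and $\varphi$ are Lipschitz, then*
$$\Big|\sum_{j=1}^n\varphi(\lambda_j(A_n(f)))-\frac n{2\pi}\int_0^{2\pi}\varphi(f(x))\,dx\Big|\lesssim\operatorname{Lip}(f)\operatorname{Lip}(\varphi)\log\log n.$$

Two other circulants were tested in [3], those of R. Chan and Strang. Their eigenvalues are the values at the $\theta_k$ of the Fourier partial sum $s_mf$, with $m=n-1$ and $m=\lfloor(n-1)/2\rfloor$ respectively. Here we set the middle diagonal of Strang's matrix to zero when $n$ is even, as in [12].

**Corollary 3** *Theorem 3 also holds for R. Chan's and Strang's preconditioners.*

**Proof:** We may assume $p>1$. By Jackson's theorem, there is a trigonometric polynomial $P$ of degree at most $n/10$ with $\|f-P\|_\infty\lesssim\omega(f;1/n)$. Then $s_mf-f=s_m(f-P)-(f-P)$. Marcinkiewicz's inequality [13] bounds the $p$-th power mean of $s_m(f-P)$ over the $\theta_k$ by a constant times its $L^p$ norm. By M. Riesz's theorem, this norm is $O_p(\|f-P\|_\infty)$. Hence both circulants are within $O_p(\omega(f;1/n))$ of $D_n(f)$ in the distance $d_p$. □

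## 6 Extremal Examples.

A short ramp between two long plateaus behaves like a jump, and it places logarithmically many extra eigenvalues between the two heights. For true jumps this is the effect found by Landau and Widom [8]. Since the plateaus occupy most of the circle, we can repeat the construction on them at a finer scale, and the effects add up.

**Theorem 4** *(a) There is an absolute constant $c>0$ with the following property. For every sufficiently large $n$, there are 1-Lipschitz functions $f\in\mathcal C_{2\pi}$ and $\varphi$ such that $R_n(f,\varphi)\ge c\log\log n$, and such that*
$$|\lambda_j(A_n(f))-\lambda_j(C_n(f))|\ge c\,\frac{\log\log n}n$$
*for at least $cn$ indices $j$.*

*(b) There is a fixed pair of 1-Lipschitz functions $f\in\mathcal C_{2\pi}$ and $\varphi$ for which $R_n(f,\varphi)\to\infty$ and $n\,d_1(A_n(f),C_n(f))\to\infty$.*

**Proof:** We work with period one and rescale at the end. Let $4\le r_0\le r_1\le\cdots$ be even integers, and put $\delta_i=1/r_i$ and $B_i=r_i^2$. Let $g_i$ be the continuous 1-periodic function that equals $0$ on $[0,\frac12-\delta_i]$, equals $\delta_i$ on $[\frac12,1-\delta_i]$, and is affine on the two remaining intervals. Let $\Pi_i$ be the union of its plateaus.

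Define functions $f_i$ and compact sets $E_i$ by
$$f_i(x)=g_i(x)+\mathbf 1_{\Pi_i}(x)\frac{f_{i+1}(B_ix)}{B_i},\qquad E_i=\{0,\delta_i\}+\frac{E_{i+1}}{B_i}.$$
More precisely, start with $f_I=0$ and $E_I=\{0\}$, and let $I\to\infty$. The ends of the plateaus are multiples of $1/B_i$. Hence each $f_i$ is 1-periodic, is 1-Lipschitz, and vanishes at the integers. Also $0\le f_i\le\max E_i\le2\delta_i$. Put
$$\varphi_i=-\operatorname{dist}(\cdot,E_i),\qquad G_i(h)=\int_0^1U_{\varphi_i}(f_i(x),f_i(x+h))\,dx,\qquad Z_i(\varepsilon)=\int_\varepsilon^1G_i(h)\frac{dh}{h^2}.$$

*Large scales.* Let $G_i^0$ be defined like $G_i$, but with $g_i$ and $\psi_i=-\operatorname{dist}(\cdot,\{0,\delta_i\})$. These functions are within $2\delta_i/B_i$ of $f_i$ and $\varphi_i$. Moreover $\int_0^1|g_i(x+h)-g_i(x)|\,dx\le2\delta_ih$. By (3) and the Cauchy–Schwarz inequality,
$$|G_i(h)-G_i^0(h)|\lesssim\delta_i\sqrt{h/B_i}\qquad(h\ge1/B_i).$$

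For $h\le\delta_i$, formula (4) gives $G_i^0(h)=O(h^2)$, because $g_i$ has four corners. For $h\ge1/4$, (1) gives $G_i^0(h)=O(\delta_i)$.

Now let $\delta_i\le h\le1/4$. The points $x$ and $x+h$ lie on plateaus of different heights for a set of $x$ of measure $2(h-\delta_i)$. At least one of them lies on a ramp for a set of measure at most $4\delta_i$. Since $U_{\psi_i}(0,\delta_i)=2\delta_i\log2$, we get $G_i^0(h)=(4\log2)\delta_ih+O(\delta_i^2)$. Integration gives
$$Z_i(1/B_i)=(4\log2)\,\delta_i\log r_i+O(\delta_i),\qquad Z_i(\varepsilon)=O(1)\quad(1/B_i\le\varepsilon\le1).\tag{17}$$

*Small scales.* For $y\in\{0,\delta_i\}$ and $0\le\lambda\le\max E_{i+1}$, we have $\varphi_i(y+\lambda/B_i)=\varphi_{i+1}(\lambda)/B_i$. Let $\Lambda_i$ be the integrand in (4) for the pair $(f_i,\varphi_i)$. If $[x,x+h]$ lies in a plateau, then
$$\Lambda_i(x,h)=\Lambda_{i+1}(B_ix,B_ih)/B_i.$$
If it lies in a ramp, then $\Lambda_i(x,h)=0$. The remaining $x$ form a set of measure at most $4h$. Each plateau consists of whole periods of $f_{i+1}(B_ix)$, so
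$$G_i(h)=(1-2\delta_i)\,G_{i+1}(B_ih)/B_i+O(h^2).$$
Thus, for $\varepsilon\le1/B_i$,
$$Z_i(\varepsilon)=(4\log2)\,\delta_i\log r_i+(1-2\delta_i)Z_{i+1}(B_i\varepsilon)+O(\delta_i).\tag{18}$$

*Summation.* Let $f(x)=2\pi f_0(x/2\pi)$ and $\varphi(\lambda)=2\pi\varphi_0(\lambda/2\pi)$. By Theorem 1,
$$R_n(f,\varphi)=\frac1\pi Z_0\Big(\frac1{2\pi n}\Big)+O(1).$$
Put $p_i=\prod_{j<i}(1-2\delta_j)$, and note that $\sum p_i\delta_i\le\frac12$. Let $I$ be the largest integer with $B_0\cdots B_{I-1}\le2\pi n$. Iterating (18) and finishing with (17), we obtain
$$R_n(f,\varphi)=\frac{4\log2}\pi\sum_{i<I}p_i\delta_i\log r_i+O(1).\tag{19}$$

For (a), let every $r_i$ equal the largest even integer $r\le\sqrt{\log n}$. For large $n$ we have $r^{2r}\le n$, so $I\ge r$. The sum in (19) is then at least $\frac12(1-e^{-2})\log r$. Thus $R_n\gtrsim\log\log n$, and (16) gives $d_1\gtrsim\log\log n/n$. By the Cauchy–Schwarz inequality, the proportion of eigenvalue differences of modulus at least $d_1/2$ is at least $d_1^2/(4d_2^2)$. Theorem 3 with $p=2$ bounds this ratio from below.

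For (b), take $r_i=2\lceil(i+3)\log^2(i+3)\rceil$. Then $\sum\delta_i<\infty$, so $\inf p_i>0$, while $\sum\delta_i\log r_i=\infty$. Both assertions follow from (19) and (16). □

Theorems 3 and 4 and Corollary 2 determine the worst case.

**Corollary 4** *Fix $1\le p<\infty$. As $n\to\infty$, with suprema over 1-Lipschitz $f\in\mathcal C_{2\pi}$ and 1-Lipschitz $\varphi$,*
$$\sup_f d_p(A_n(f),C_n(f))\asymp_p\frac{\log\log n}n,\qquad\sup_{f,\varphi}|R_n(f,\varphi)|\asymp\log\log n.$$
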